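# Topological Entropy Governs the Latency of Rational Neural Predictors for Analytic Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural predictors are meant to replace the step-by-step integration in predictor feedback by one fast parallel evaluation. We study how fast that evaluation can be as the delay grows. We consider real-analytic, forward complete plants with $n$ states, bounded sample-and-hold inputs, a delay of $D$ samples, and trajectories in a fixed box. Latency is the depth of a rational network, meaning a circuit of exact two-operand arithmetic operations. Let $h$ be the topological entropy of the plant under worst-case inputs, in bits per sample. For every $\eta>0$ and all large $D$, we construct a predictor of polynomial size, error $2^{-D}$ and latency at most $(h+\eta)D$. Conversely, the optimal asymptotic latency per sample of delay is at least $h/n$, with no restriction on size. For planar plants it equals $h$, for all but countably many box sizes. Thus latency sublinear in the delay is achievable at every accuracy if and only if $h=0$, however unstable or expensive the dynamics are. When $h>0$, accurate fixed-depth networks with piecewise polynomial activations need exponential width. Linear latency is then also forced on any bounded rational controller that reaches a sufficiently small neighborhood of the origin a fixed number of samples after the delay.

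## 1. Introduction

Commands sent to a remote robot, a vehicle or a chemical process take time to act. Predictor feedback compensates for this by computing the state at which the command will arrive and applying a delay-free law to that state (Krstic, 2009). For nonlinear plants the prediction requires integrating the model across the whole delay (Karafyllis and Krstic, 2012). This computation is sequential, and its duration adds to the delay being compensated.

Bhan, Qin, Krstic and Shi (2025) proposed learning the predictor with a neural operator. They proved that an accurate network exists and gives semiglobal practical stability. They also reported inference times that barely change with the delay. Bhan et al. (2026) extend the design to sampled measurements, and Zenner et al. (2026) bound the size of Fourier neural operators for controlled ODEs in terms of accuracy. The question behind the approach remains: how much faster than integration can an accurate learned predictor be when the delay is long?

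In this work we answer it for analytic plants with held inputs and rational networks. Offline work removes the cost of evaluating the vector field, its stiffness and its Lipschitz constant from the leading term of the latency. What remains is governed by topological entropy. Asymptotically, one sequential operation per bit of entropy suffices, and one per $n$ bits is necessary. For planar plants the upper bound is exact, apart from countably many sizes of the operating region.

The closest lower bound is due to Kung (1976), who showed that exact evaluation of a nonlinear first-order rational recurrence takes linear parallel time. His obstruction is the algebraic degree of the recurrence. Our upper bound shows that it can disappear once an exponentially small error is allowed. Telgarsky (2016) and Bu et al. (2020) derive depth–width bounds from oscillation and entropy of interval maps. Gromov (2003) and Newhouse (1988) bound entropy by degree and by volume growth. Our lower bounds build on these counting ideas.

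The main new ingredient is the matching upper bound. Gonzalez et al. (2025) give fast parallel evaluation guarantees under a negative largest Lyapunov exponent, which excludes motion near an unstable equilibrium. Our construction needs no such condition. Like Nievergelt (1964), it runs many guesses in parallel on each time block. It adds two things: the number of guesses is reduced to the entropy bound, and each guess checks its own validity. The reduction rests on the principle of Yomdin (1987) that smooth maps create little entropy at small scales.

**Notations.** Logarithms have base 2, and $|\cdot|$ is the maximum norm on real or complex vectors. We write $\mathcal X_R=[-R,R]^n$. Constants denoted $C$ may change between lines and never depend on the horizon.

## 2. Technical Background and Preliminaries

We consider the plant
$$\dot X(t)=f\big(X(t),U(t-D\,\delta t)\big),\qquad X\in\mathbb R^n,\quad U\in\mathbb R^m,\tag{1}$$
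with a fixed sampling period $\delta t$ and an integer $D$.

**Assumption 1.** The field $f$ is real analytic, $f(0,0)=0$, and $\dot X=f(X,U)$ is forward complete.

**Assumption 2.** The input is constant on each sampling interval, with values in $\mathcal U=[-\overline U,\overline U]^m$.

Both assumptions hold throughout. At the sampling instants, (1) becomes
$$X_{k+1}=F(X_k,U_{k-D}).\tag{2}$$
The flow map $F$ is real analytic, and each $F(\cdot,v)$ is injective and open.

### 2.1 The predictor operator and its entropy

For $u=(u_0,\dots,u_{k-1})$, set $\varphi_0(x,u)=x$ and $\varphi_{j+1}(x,u)=F(\varphi_j(x,u),u_j)$. The *predictor operator* is
$$\mathcal P_D(x,u)=\big(\varphi_j(x,u)\big)_{0\le j\le D},\qquad u\in\mathcal U^D.$$
Predictor feedback uses its endpoint $\varphi_D$.

Fix $R>0$. For $u\in\mathcal U^k$, define
$$\mathcal A_R(u)=\{x:\varphi_j(x,u)\in\mathcal X_R\text{ for }0\le j\le k\},\qquad d_u(x,y)=\max_{0\le j\le k}|\varphi_j(x,u)-\varphi_j(y,u)|.$$
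A pair $(x,u)$ is *admissible* if $x\in\mathcal A_R(u)$. Accuracy is required only on admissible pairs, so the box need not be invariant.

Let $N_R(k,\epsilon)$ be the least number such that, for every $u\in\mathcal U^k$, that many sets of $d_u$-diameter at most $\epsilon$ cover $\mathcal A_R(u)$. Splitting an orbit into two parts gives $N_R(k+l,\epsilon)\le N_R(k,\epsilon)N_R(l,\epsilon)$.

**Definition 1 (Entropy).**
$$h_R(\epsilon)=\lim_{k\to\infty}\frac{\log N_R(k,\epsilon)}k=\inf_{k\ge1}\frac{\log N_R(k,\epsilon)}k,\qquad h_R=\sup_{\epsilon>0}h_R(\epsilon).$$

This is the entropy of Bowen (1971), taken uniformly over input sequences. It counts the trajectories produced by one input, and does not count the inputs themselves. The function $R\mapsto h_R$ is nondecreasing, and we write $h_{R-}=\sup_{R'<R}h_{R'}$.

### 2.2 Rational networks and latency

A *rational network* is an acyclic circuit with real constants and two-operand gates $+,-,\times,\div$. It must not divide by zero on the inputs for which it is used. Its *size* is the number of gates. Its *latency* is the largest number of gates on a path, which is its running time on unlimited parallel hardware. A layered network with a fixed rational activation (Boullé et al., 2020), $L$ layers and width $W$ has latency $O(L\log W)$.

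**Definition 2 (Latency rate).** Let $T_R(D,\epsilon)$ be the least latency of a rational network that approximates $\varphi_D$ within $\epsilon$ on all admissible pairs. Set
$$\lambda_R=\sup_{\epsilon>0}\ \limsup_{D\to\infty}\frac{T_R(D,\epsilon)}D.$$

By the Weierstrass theorem, $T_R(D,\epsilon)$ is finite. By induction on the gates, each output of a network of latency $T$ is a quotient of polynomials of degree at most $2^T$. The denominator is nonzero wherever the network is defined.

We use one result from real algebraic geometry: $s\ge1$ polynomials of degree at most $\Delta\ge1$ in $d$ variables realize at most $(22\Delta s)^d$ sign vectors in $\{-1,0,1\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

**Lemma 1.** Let $g_1,\dots,g_s$ be quotients of polynomials of degree at most $\Delta$. Suppose that on $S\subset\mathbb R^d$ their denominators do not vanish and $|g_i|\le b$. Then $S$ splits into at most $\big(44\Delta s(1+b/\epsilon)\big)^d$ classes, on each of which every $g_i$ varies by at most $\epsilon$.

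## 3. Latency of Neural Predictor Feedback

Section 3.1 constructs the fast predictor. Section 3.2 gives the lower bounds, and Section 3.3 treats the closed loop. The proofs are in Appendix A.

### 3.1 Approximation of the predictor operator at the entropy rate

Choose $\rho\in(0,1]$ so that $F$ is holomorphic on the complex $\rho$-neighborhood $\Omega$ of $\mathcal X_{R+1}\times\mathcal U$ and is $\Lambda$-Lipschitz there, where $\Lambda\ge2$ is a power of two. Truncated Chebyshev series converge geometrically on a complex neighborhood of a box. After decreasing $\rho$, there are therefore real polynomial maps $F_r$ of degree $O(r)$ with
$$|F_r-F|\le2^{-r}\quad\text{on }\Omega.$$
Define
$$\epsilon_\tau=\rho\Lambda^{-\tau}/10.$$
The first lemma says that $\tau$ steps can be taken at once, given a guess of the state at resolution $\epsilon_\tau$.

**Lemma 2 (Taylor jumps).** Let $1\le t\le\tau$, $u\in\mathcal U^t$, $x\in\mathcal A_{R+1}(u)$ and $2^{-r}\le\epsilon_\tau$. Let $G$ be $F$ or $F_r$, and let $G_t$ be its $t$-fold composition with inputs $u$. Let $J$ be the Taylor polynomial of $G_t$ at $y$ of total degree $r$. If $|y-x|\le3\epsilon_\tau$ and $|z-y|\le2\epsilon_\tau$, then
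$$|J(z)-\varphi_t(x,u)|\le\Lambda^t\big(|z-x|+2^{1-r}\big).$$

Selecting $y$ from a grid before every jump takes about $n\tau\log\Lambda$ sequential operations, so the resulting rate depends on the Lipschitz constant. We instead select a whole sequence of guesses at once. The next lemma shows that few such sequences occur.

**Lemma 3 (Orbits at fine resolution).** For every $\eta>0$ there are $R'\in(R,R+1]$ and $C_\eta$ such that
$$\log N_{R'}(\ell,\epsilon_\tau)\le(h_R+\eta)\ell+C_\eta\tau$$
for all $\ell\ge1$ and all powers of two $\tau\ge2$.

For a single analytic map, quantitative small-scale entropy bounds are due to Yomdin (1991) and Binyamini and Novikov (2019). We need uniformity over input sequences, and we derive it directly from Lemmas 1 and 2.

The possible sequences depend on the input history. They can be listed from that history alone, before the state is used.

**Lemma 4 (A short list of guesses).** Fix $\eta>0$ and an integer $B\ge1$. For all large powers of two $\tau$, with $\ell=B\tau$, there is a rational network of size $2^{O(\ell)}$ and latency $\ell^{O(1)}$ with the following properties.

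1. It maps $u\in\mathcal U^\ell$ to a list of $M$ sequences $(y_0,\dots,y_{B-1})$ in $\mathbb R^n$, where $\log M\le(h_R+\eta)\ell+(C_\eta+1)\tau$.
2. For each $x\in\mathcal A_R(u)$, some listed sequence satisfies $|y_i-\varphi_{i\tau}(x,u)|\le\epsilon_\tau/2$ for all $i<B$.

On each block of $\ell$ steps, our predictor follows all $M$ sequences in parallel. It then averages the results with weights that suppress inconsistent guesses. The average takes about $\log M$ sequential additions, which is the dominant cost.

**Theorem 1 (Fast predictor).** For every $\eta>0$ there is $c$ such that, for all large $D$, some rational network of size at most $D^c$ and latency at most $(h_R+\eta)D$ approximates $\mathcal P_D$ within $2^{-D}$ on all admissible pairs.

The exponent $c$ and the threshold on $D$ depend on the plant, the box and $\eta$. The rate depends on the plant only through $h_R$.

### 3.2 Optimality of the entropy rate

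We now state the main result.

**Theorem 2 (Latency and entropy).** Under Assumptions 1 and 2,
$$\frac{h_R}n\le\lambda_R\le h_R,\qquad\text{and}\qquad\lambda_R\ge\frac{h_{R-}}{n-1}\quad\text{if }n\ge2.$$
In particular:

1. $T_R(D,\epsilon)=o(D)$ for every $\epsilon>0$ if and only if $h_R=0$.
2. If $n=2$, then $\lambda_R=h_R$ wherever $R\mapsto h_R$ is continuous, hence for all but countably many $R$.

The lower bounds require only the endpoint to be predicted, and they allow networks of any size. Their proofs fix $u$, so they remain valid if arbitrary functions of the input history are supplied for free.

A gap of order $n$ is unavoidable. Take a planar plant with $\lambda_R=h_R>0$. Adding uncoupled stable scalar states changes neither quantity. Taking $n/2$ uncoupled copies multiplies the entropy by $n/2$ and leaves the latency unchanged.

We next treat piecewise polynomial activations. A *layered network* has $L$ hidden layers of at most $W$ neurons, followed by affine outputs. Each neuron either multiplies two affine functions of earlier layers or applies an activation to one such function. The activations have at most $q$ breakpoints and polynomial pieces of degree at most $q$, where $q\ge2$. This includes DeepONets and Fourier neural operators with ReLU activations, evaluated on the sampling grid.

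**Theorem 3 (Fixed depth).** If a layered network approximates $\mathcal P_D$, $D\ge2$, within $\epsilon$ on all admissible pairs, then
$$\log W\ge\frac{h_R(3\epsilon)}{nL}\,D-C(L+\log D),$$
where $C$ depends only on $n,q,R,\epsilon$.

When $h_R>0$ and $\epsilon$ is small, the width at fixed depth must therefore grow exponentially with the delay.

### 3.3 Consequences for the closed loop

The network of Theorem 1 gives a practical stability estimate of the kind in Bhan et al. (2025), here at the sampling instants.

**Corollary 1.** Let $\kappa:\mathbb R^n\to\mathcal U$ and $V:\mathbb R^n\to[0,\infty)$ be continuous, with $V$ positive definite. Suppose that, for some $c_0>0$ and $\theta\in(0,1)$, we have $\{V\le c_0\}\subset\mathcal X_R$ and
$$V(F(x,\kappa(x)))\le\theta V(x)\quad\text{on }\{V\le c_0\}.$$
Apply $U_k=\kappa(\hat P_k)$, where $\hat P_k$ is the endpoint returned by the network of Theorem 1 at $(X_k;U_{k-D},\dots,U_{k-1})$. There are $\nu_D\to0$ such that, for all large $D$ and every admissible initial pair with $V(X_D)\le c_0$,
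$$V(X_{D+k})\le\theta^kV(X_D)+\nu_D,\qquad k\ge0.$$

One might try to avoid the lower bound with a controller that never forms a prediction. This fails if the controller has a fixed deadline and a tight tolerance, because its commands then reveal the predicted state.

**Theorem 4 (Controllers with a deadline).** Suppose $h_R>0$. Fix an integer $K\ge1$ and a control bound $b>0$. There is $\epsilon_0>0$ with the following property.

Suppose that, for each large $D$, a rational network of latency at most $\sigma D$ maps the initial input history and the measurements $X_0,\dots,X_{K-1}$ to the commands $U_0,\dots,U_{K-1}$. Suppose that, for every admissible initial pair, these commands are bounded by $b$ and give $|X_{D+K}|\le\epsilon_0$. Then
$$\sigma\ge\frac{h_R}{2nK}.$$

Rational controllers with a fixed initial memory are covered by unrolling their first $K$ updates. The theorem concerns the response to a new initial condition. It does not prevent a controller from reusing earlier predictions during undisturbed operation.

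## 4. Examples

Both cases of Theorem 2 occur among standard plants. The proof of the following proposition is in Appendix B.

**Proposition 1.**

1. If each $f_i$ depends only on $X_i,\dots,X_n$ and $U$, then $h_R=0$ for all $R$, $\overline U$ and $\delta t$.
2. For the single link $\ddot q=-\sin q-\beta\dot q+U$ with $R\ge4$ and any $\overline U>0$, we have $h_R>0$ whenever $\delta t>0$ and $\beta\ge0$ are sufficiently small.

The first class contains all scalar plants, strict-feedforward plants and the unicycle. For $\dot X=X-X^3+U$, the predictor has derivative $e^{D\delta t}$ at the origin, yet its latency is $o(D)$.

For the single link, an arbitrarily small torque range forces a positive latency rate. For all but countably many $R\ge4$, that rate is exactly its entropy. The delay-independent inference times observed at short delays therefore cannot persist for this link, at a small fixed error, in the network classes considered here.

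## 5. Conclusion and Future Work

For analytic plants with held inputs, we determined the optimal latency rate of rational predictors up to a factor of the state dimension. For planar plants we determined it exactly, outside a countable set of box sizes. Sublinear latency is possible precisely when the entropy vanishes.

The results are asymptotic and count exact real operations at unit cost. The polynomial in Theorem 1 may have a large degree, and we do not claim that gradient training finds these networks. Three problems remain open: the exact rate for $n\ge3$, lower bounds for transcendental activations, and a linear lower bound for circuits that interleave comparisons and multiplications without a limit on the number of layers.

## Appendix A. Proofs of Technical Results in Sections 2 and 3

### A.1 Proof of Lemma 1

Write $g_i=a_i/b_i$. Classify points by the signs of $b_i$ and of $a_i-j\epsilon b_i$, for all integers $j$ with $|j|\le b/\epsilon$. There are at most $2s(1+b/\epsilon)$ such polynomials. Their signs locate each $g_i$ in an interval of length at most $\epsilon$, and the sign bound gives the count. ∎

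### A.2 Proof of Lemma 2

Let $w$ be complex with $|w-x|\le7\epsilon_\tau$. Induction on $j\le t$ gives
$$|G_j(w)-\varphi_j(x,u)|\le\Lambda^j|w-x|+(\Lambda^j-1)2^{-r}\le8\Lambda^\tau\epsilon_\tau<\rho.\tag{3}$$
The last inequality keeps the next evaluation of $G$ inside $\Omega$.

Hence $\zeta\mapsto G_t(y+\zeta(z-y))-\varphi_t(x,u)$ is holomorphic and bounded by 1 on $|\zeta|\le2$. By Cauchy's estimates, its Taylor remainder after degree $r$ is at most $2^{-r}$ at $\zeta=1$. Thus $|J(z)-G_t(z)|\le2^{-r}$. Combine this with (3) at $w=z$. ∎

### A.3 Proof of Lemma 3

*Step 1: one refinement on a short window.* Let $\tau\ge2$, $1\le w\le\tau^2$ and $u\in\mathcal U^w$. Let $S\subset\mathcal A_{R+1}(u)$ have $d_u$-diameter at most $\epsilon_\tau$, and pick $y\in S$. Choose $r=O(\tau^2)$ with
$$w\Lambda^w2^{1-r}\le\epsilon_{2\tau}/3.$$

For $j\le w$, approximate $\varphi_j(\cdot,u)$ by composing $\lceil j/\tau\rceil$ Taylor jumps with $G=F$, centered at the points $\varphi_{i\tau}(y,u)$. The last jump may be shorter than $\tau$. For $x\in S$, Lemma 2 shows inductively that the error is at most $\epsilon_{2\tau}/3$. This error bound keeps each computed point within $2\epsilon_\tau$ of the next center, as the lemma requires.

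These polynomials have degree at most $r^{w/\tau+1}$. Apply Lemma 1 to their $n(w+1)$ components with tolerance $\epsilon_{2\tau}/3$. It splits $S$ into at most
$$2^{C(\tau+(w/\tau)\log\tau)}$$
sets of diameter at most $\epsilon_{2\tau}$.

*Step 2: summing over scales.* Cut $[0,\ell]$ into $\lceil\ell/\tau^2\rceil$ windows of length at most $\tau^2$. Apply Step 1 on each window and take the common refinement. Uniformly in $R'\le R+1$,
$$\log N_{R'}(\ell,\epsilon_{2\tau})\le\log N_{R'}(\ell,\epsilon_\tau)+C\Big(\tau+\ell\,\frac{\log\tau}\tau\Big).$$
The series $\sum(\log\tau)/\tau$ over powers of two converges. So there is a power of two $\tau_0$ such that, with $\epsilon=\epsilon_{\tau_0}$,
$$\log N_{R'}(\ell,\epsilon_\tau)\le\log N_{R'}(\ell,\epsilon)+\eta\ell/2+C\tau.\tag{4}$$
For $\tau\le\tau_0$ this holds by monotonicity.

*Step 3: enlarging the box.* Choose $k$ with $\log N_R(k,\epsilon/2)\le(h_R+\eta/2)k$. We claim that $N_{R'}(k,\epsilon)\le N_R(k,\epsilon/2)$ for some $R'\in(R,R+1]$.

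Otherwise there are $R_i\downarrow R$ and inputs $u^i\in\mathcal U^k$ that violate the bound, and we may assume $u^i\to u$. By compactness, $\mathcal A_{R_i}(u^i)$ eventually lies in any given open set containing $\mathcal A_R(u)$. Also $d_{u^i}\to d_u$ uniformly on bounded sets. A slight thickening of an optimal cover for $u$ then covers $\mathcal A_{R_i}(u^i)$ by sets of diameter at most $\epsilon$, a contradiction.

Submultiplicativity now gives $\log N_{R'}(\ell,\epsilon)\le(h_R+\eta/2)\ell+C$. Substitute this into (4). ∎

### A.4 Proof of Lemma 4

Take $R'$ from Lemma 3 and a dyadic number $R''\in(R,R')$. Put $\gamma=\Lambda^{-3\ell}$, so that $\gamma\Lambda^\ell=o(\epsilon_\tau)$ as $\tau\to\infty$.

*Step 1: a Boolean circuit.* Fix a grid of mesh $\gamma$ on the real line. In each cell meeting $[-\overline U,\overline U]$, fix a representative in that interval. Suppose we are given indicator bits for the cell containing each of the $m\ell$ coordinates of $u$. These determine a sequence of representatives $\tilde u\in\mathcal U^\ell$ within $\gamma$ of $u$.

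For every point $\tilde x$ in a fixed $\gamma$-net of $\mathcal X_R$, of size $2^{O(\ell)}$, do the following in parallel.

1. Simulate $\ell$ steps with input $\tilde u$. Discard the run if it leaves $\mathcal X_{R''}$.
2. Round the states at times $0,\tau,\dots,(B-1)\tau$ to a dyadic grid whose mesh lies in $[\epsilon_\tau/8,\epsilon_\tau/4]$.

Use $F_r$ with $r=O(\ell)$ and $O(\ell)$-bit arithmetic. Each run then takes $\ell^{O(1)}$ bit operations and, until discarded, stays within $\gamma$ of the exact orbit of $(\tilde x,\tilde u)$.

Every surviving $\tilde x$ belongs to $\mathcal A_{R'}(\tilde u)$. A set of $d_{\tilde u}$-diameter at most $\epsilon_\tau$ produces at most $11^{nB}$ rounded sequences. So there are at most
$$M_0=11^{nB}N_{R'}(\ell,\epsilon_\tau)$$
distinct sequences.

Mark the first occurrence of each sequence by pairwise comparisons. Number the marked sequences by prefix sums, and route them to $M_0$ output slots, padding with zeros. The whole Boolean circuit has size $2^{O(\ell)}$ and depth $d=\ell^{O(1)}$.

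If $x\in\mathcal A_R(u)$, the run from a nearest net point stays within $\gamma\Lambda^\ell+\gamma$ of the orbit of $x$. It therefore survives. Its rounded states are within $\epsilon_\tau/4$ of that orbit when $\tau$ is large.

*Step 2: conversion to a rational network.* Let $H=m\ell+1$. Use $H$ grids, shifted by the multiples of $\gamma/H$. Each coordinate of $u$ is at distance less than $\gamma/(2H)$ from the nodes of at most one grid. So for some grid, every coordinate is at least that far from all nodes.

For a cell with midpoint $a$, replace its indicator by
$$\chi(v)=\frac1{1+(2(v-a)/\gamma)^{2s}}.$$
On the grid just identified, every such value is within $2^{-2s/H}$ of the correct bit.

Write the Boolean circuit with NAND gates and replace each by $(a,b)\mapsto1-ab$. This map preserves $[0,1]$ and at most doubles errors. Recover the output coordinates as affine functions of their bits. Their error is $O(2^{d-2s/H})$, which is at most $\epsilon_\tau/4$ for a suitable integer $s=\ell^{O(1)}$.

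Concatenate the lists for all $H$ grids. The result has $M=HM_0$ entries and satisfies property 2. Property 1 follows from Lemma 3, because $\log(11^{nB}H)\le\tau$ for large $\tau$. Every denominator is at least 1. ∎

### A.5 Proof of Theorem 1

Fix a large integer $B$, to be chosen below. Let $\tau$ be a power of two with $B\log D\le\tau<2B\log D$. Set
$$\ell=B\tau,\qquad r=\lceil(2+\log\Lambda)D\rceil.$$
Divide the horizon into $\lfloor D/\ell\rfloor$ full blocks and a shorter remainder.

*Preparation from the input history.* For all blocks in parallel, compute the lists of Lemma 4. For each listed sequence and each $i<B$, compute the coefficients of $J_i$. This is the Taylor polynomial of degree $r$ at $y_i$ of the corresponding $\tau$-fold composition of $F_r$.

To obtain these coefficients, evaluate the composition in power series in $n$ variables truncated at degree $r$. One series multiplication has polynomial size and latency $O(\log D)$. Evaluating $F_r$ takes $O(\log D)$ levels of series operations. The entire preparation therefore has size $D^{O(1)}$ and latency $(\log D)^{O(1)}$.

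*Propagation of the state.* Process the blocks in order. Let $\hat x$ be the current estimate, initially the measured state. For each listed sequence, compute
$$z_0=\hat x,\qquad z_{i+1}=J_i(z_i),\quad i<B.$$
Let $\zeta_1,\dots,\zeta_{n(B+1)}$ be the components of the vectors $(z_i-y_i)/\epsilon_\tau$ for $i<B$, together with those of $z_B/(R+1)$. Give the sequence the weight
$$\omega=\Big(1+\sum_j\zeta_j^{2r}\Big)^{-1}>0.$$
The next estimate is
$$\hat x^+=\frac{\sum\omega z_B}{\sum\omega},\tag{5}$$
where both sums run over the list.

Finally, obtain all remaining states by iterating $F_r$ from the preceding block boundary. This takes fewer than $\ell$ steps and is done in parallel across blocks.

*Accuracy.* Let $x_0,\dots,x_\ell$ be the true states in a block, and put $e=|\hat x-x_0|$. Suppose that
$$\Lambda^\ell(e+2B2^{-r})\le\epsilon_\tau/2.\tag{6}$$
For each listed sequence put $Z=\max_j|\zeta_j|$. We use three observations.

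- If $Z\le2$, then Lemma 2 applies at every jump. Indeed, inductively $|z_i-x_{i\tau}|\le\epsilon_\tau/2$, and $|z_i-y_i|\le2\epsilon_\tau$ then gives $|y_i-x_{i\tau}|\le3\epsilon_\tau$. Thus $|z_B-x_\ell|\le\Lambda^\ell(e+2B2^{-r})$, however the sequence was produced.
- For the sequence supplied by property 2 of Lemma 4, the same induction gives $|z_i-y_i|\le\epsilon_\tau$ and $|z_B|\le R+1$. So $Z\le1$, and its weight is at least $1/(1+n(B+1))$.
- If $Z>2$, then $\omega|z_B-x_\ell|\le(R+1)(Z+1)Z^{-2r}\le3(R+1)4^{-r}$.

Since $M$ is polynomial in $D$, the sequences with $Z>2$ contribute at most $2^{-r}$ to the error in (5) when $D$ is large. Consequently
$$|\hat x^+-x_\ell|\le\Lambda^\ell(e+3B2^{-r}).$$
An ordinary step with $F_r$ turns an error $e$ into at most $\Lambda e+2^{-r}$.

Starting from zero error, all these errors, and the left side of (6), are at most
$$3D\Lambda^D2^{-r}\le2^{-D}.$$
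Since $1/\epsilon_\tau$ is polynomial in $D$, this also verifies (6) inductively for large $D$.

*Latency.* With its coefficients available, each $J_i$ is evaluated with latency $O(\log D)$. The weights take $O(\log D+\log B)$ more. The sums in (5) take $\lceil\log M\rceil$. One block therefore adds at most
$$\log M+CB\log D\le(h_R+\eta)\ell+(C_\eta+1+C)\frac\ell B,$$
where $C$ does not depend on $B$.

Choose $B$ so that the last term is at most $\eta\ell$. The total latency is at most $(h_R+2\eta)D+(\log D)^{O(1)}$, and the size is polynomial in $D$. Replacing $\eta$ by $\eta/3$ completes the proof. ∎

### A.6 Proof of Theorem 2

A grid of mesh $\epsilon\Lambda^{-k}$ shows that $h_R\le n\log\Lambda$. Theorem 1 gives $\lambda_R\le h_R$.

*The bound $h_R/n$.* Let $\sigma>\lambda_R$ and $\epsilon>0$. Then $T_R(k,\epsilon)\le\sigma k+C$ for all $k\ge0$. Fix $u\in\mathcal U^k$ and an affine subspace $\Pi\subset\mathbb R^n$ of dimension $d\ge1$.

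Apply Lemma 1 to the outputs of the networks for the horizons $0,\dots,k$, fed with the prefixes of $u$ and restricted to $\Pi$. It shows that $\mathcal A_R(u)\cap\Pi$ is covered by at most
$$\big(C(k+1)2^{\sigma k}\big)^d\tag{7}$$
sets of $d_u$-diameter at most $3\epsilon$. Here $C$ is independent of $u$ and $\Pi$. Taking $d=n$ gives $h_R(3\epsilon)\le n\sigma$, and hence $h_R\le n\lambda_R$.

*The bound $h_{R-}/(n-1)$.* The idea is that, apart from a family of smaller growth rate, every orbit stays close to one that meets a grid hyperplane well before the end of the horizon.

Fix $R'<R$ and suppose, for a contradiction, that $h':=h_{R'}>(n-1)\sigma$. Choose an integer $a$ with $ah'>n\log\Lambda$. Take $\epsilon\le R-R'$ with $2R'/\epsilon$ an integer. Divide $\mathcal X_{R'}$ into closed cubes of side $\epsilon$. Put
$$k=a\ell,\qquad D=k+\ell,\qquad\gamma=\epsilon\Lambda^{-\ell}.$$

Fix $u\in\mathcal U^D$. For each $x\in\mathcal A_{R'}(u)$, choose cubes $Q_j\ni\varphi_j(x,u)$ for $0\le j\le k$. Define
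$$E=\{\varphi_k(y,u):\varphi_j(y,u)\in Q_j\text{ for }0\le j\le k\}.$$
Define $E^\circ$ in the same way, using the interiors of the cubes. Then $E$ is compact and $E^\circ\subset E$ is open. By injectivity of $\varphi_k(\cdot,u)$, different cube sequences give disjoint sets $E^\circ$. Let $\mathcal B$ be the open ball of radius $\gamma$ about $\varphi_k(x,u)$.

*Case 1: $\mathcal B\subset E^\circ$.* By volume, at most $(R'/\gamma)^n$ cube sequences occur in this case. Refining over the last $\ell$ steps, we cover all such $x$ by at most $C\Lambda^{n\ell}N_{R'}(\ell,\epsilon)$ sets of diameter at most $\epsilon$.

*Case 2: $\mathcal B\not\subset E^\circ$.* The ball is connected and meets $E$, so it contains a point of $E\setminus E^\circ$. Otherwise $\mathcal B\cap E$ would be a nonempty proper subset of $\mathcal B$ that is both open and closed in it.

Write this point as $\varphi_k(y,u)$. Up to time $k$, the orbit of $y$ lies in the same closed cubes as that of $x$. At some time $j\le k$ it lies on a face. During the last $\ell$ steps, the two orbits differ by at most $\Lambda^\ell\gamma=\epsilon$. Thus $d_u(x,y)\le\epsilon$ and $y\in\mathcal A_R(u)$.

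Classify these $y$ by the time $j$, the hyperplane containing the face, and the two parts of the orbit. The number of hyperplanes does not depend on $D$. The first $j$ steps need at most $N_{R'}(j,\epsilon)$ classes. The remaining $D-j$ steps are covered by (7) with $d=n-1$. The corresponding classes of points $x$ have diameter at most $5\epsilon$.

Together, the two cases give
$$N_{R'}(D,5\epsilon)\le C\Lambda^{n\ell}N_{R'}(\ell,\epsilon)+CD^n\max_{j\le k}N_{R'}(j,\epsilon)\,2^{(n-1)\sigma(D-j)}.$$
Uniformly for $j\le D$, we have $\log N_{R'}(j,\epsilon)\le h'j+o(D)$. Since $h'>(n-1)\sigma$, the resulting exponent in the maximum is largest at $j=k$. Take logarithms, divide by $\ell$ and let $\ell\to\infty$:
$$(a+1)h_{R'}(5\epsilon)\le\max\{n\log\Lambda+h',\ ah'+(n-1)\sigma\}.$$
The right side is independent of $\epsilon$ and strictly less than $(a+1)h'$. Letting $\epsilon\to0$ gives a contradiction. Hence $h_{R-}\le(n-1)\lambda_R$.

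The two final assertions follow from these bounds, since a monotone function has at most countably many discontinuities. ∎

### A.7 Proof of Theorem 3

Fix $u$ and partition the state space one layer at a time. Suppose that on each current class, all earlier neurons are polynomials in $x$. Their degrees are at most $q^L$. Compare each preactivation of the next layer with its breakpoints. This splits each class into at most $(22q^{L+1}W)^n$ classes, on which the next layer is polynomial.

After $L$ layers, apply Lemma 1 to the $n(D+1)$ outputs on the admissible part of each class. This gives
$$2^{h_R(3\epsilon)D}\le N_R(D,3\epsilon)\le(22q^{L+1}W)^{nL}(Cq^LD)^n.$$
Take logarithms and divide by $nL$. ∎

### A.8 Proof of Corollary 1

Define
$$\nu_D=\frac1{1-\theta}\max_{x\in\mathcal X_R,\ |e|\le2^{-D}}\big|V(F(x,\kappa(x+e)))-V(F(x,\kappa(x)))\big|.$$
Uniform continuity gives $\nu_D\to0$. Take $D$ large enough that $\nu_D\le c_0$.

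Suppose the pair at time $k$ is admissible and $V(X_{k+D})\le c_0$. Then $|\hat P_k-X_{k+D}|\le2^{-D}$, so
$$V(X_{k+D+1})\le\theta V(X_{k+D})+(1-\theta)\nu_D\le c_0.$$
The next pair is therefore admissible too. Iterating the inequality proves the estimate. ∎

### A.9 Proof of Theorem 4

Choose $\epsilon$ with $h_R(\epsilon)\ge h_R/2$. The map $(x,v)\mapsto(v,\varphi_K(x,v))$ is continuous and injective on the compact set $\mathcal X_R\times[-b,b]^{mK}$. Its inverse is therefore uniformly continuous. Choose $\epsilon_0$ so that, on this set,
$$|v-v'|\le\epsilon_0,\quad|\varphi_K(x,v)-\varphi_K(x',v')|\le2\epsilon_0\quad\Longrightarrow\quad|x-x'|\le\epsilon.\tag{8}$$

Suppose the controllers exist for all delays at least $D_0\ge K$. Fix $u\in\mathcal U^D$. For $x\in\mathcal A_R(u)$ and $D_0\le k\le D$, run the controller for delay $k$ from $x$, with the first $k$ entries of $u$ as its history. All these controllers receive the same measurement vector $(\varphi_j(x,u))_{j<K}\in\mathbb R^{nK}$.

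Lemma 1 splits these vectors into at most $(CD2^{\sigma D})^{nK}$ classes, on each of which all the commands vary by at most $\epsilon_0$. By (8), each $\varphi_k(x,u)$ with $D_0\le k\le D$ varies by at most $\epsilon$ on a class. A number of further subdivisions independent of $D$ handles the times before $D_0$. Hence $h_R(\epsilon)\le nK\sigma$. ∎

## Appendix B. Details for the Examples in Section 4

**Proof of Proposition 1, part 1.** Use induction on $n$ and write $x=(x_1,x')$. The subsystem for $x'$ has zero entropy, or is absent when $n=1$. With $x'$ and the input fixed, the first coordinate solves a scalar ODE, so it is increasing in its initial value.

Fix $\epsilon$ and a window length $k$. By uniform continuity, there is $\epsilon'\le\epsilon$ such that changing $x'$ by at most $\epsilon'$ changes every $k$-step orbit from the box by at most $\epsilon$. Over a horizon $D$, the admissible orbits of $x'$ fall into $2^{o(D)}$ classes of diameter at most $\epsilon'$.

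Within one class and one window, replace the starting value of $x'$ by that of a fixed member of the class. The first coordinates at the $k+1$ times of the window become increasing functions of one variable. They are bounded by $R+\epsilon$ at the relevant points, and each crosses each multiple of $\epsilon$ at most once. The starting values of $x_1$ therefore split into at most $C_\epsilon(k+1)$ intervals, on which all these functions vary by at most $\epsilon$.

Refining over all windows gives
$$h_R(3\epsilon)\le k^{-1}\log\big(C_\epsilon(k+1)\big).$$
Let $k\to\infty$. ∎

**Proof of Proposition 1, part 2.** First take $\beta=0$ and $U(t)=\mu\cos t$. Along the two separatrices joining $(\pm\pi,0)$, the Melnikov functions are
$$\pm\int_{-\infty}^{\infty}2\operatorname{sech}(t)\cos(t+t_0)\,dt=\pm2\pi\operatorname{sech}(\pi/2)\cos t_0.$$
Their zeros are simple. For small $\mu\in(0,\overline U]$, the period map therefore has a transverse heteroclinic cycle. By the Smale–Birkhoff theorem, an iterate of this map has a horseshoe whose trajectories stay near the separatrices (Guckenheimer and Holmes, 1983, Sections 4.5 and 5.3). These trajectories lie in the interior of $\mathcal X_4$. A horseshoe persists under $C^1$-small perturbations of the map.

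Now adjust the forcing period to the nearest multiple of $\delta t$, and sample and hold the forcing. As $\delta t,\beta\to0$, the new period map converges to the original one in $C^1$ on compact sets. It therefore retains the horseshoe. One periodic input sequence in $\mathcal U$ thus has exponentially many admissible orbits separated by a fixed distance, so $h_R>0$. ∎
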